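\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ee}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\UL}{\mathrm{UL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\FLOW}{{\tt FLOW}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{The Privacy Utility Tradeoff of Linear Queries under Statistical Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Linear Queries under Statistical Privacy}
\institute{}
\maketitle

\begin{abstract}
Statistical privacy protects a database against an adversary who knows the
distribution of its entries, but not their values. Its purpose is to permit more
accurate answers than differential privacy. So far mainly particular mechanisms have
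been analyzed, which leaves open how accurate the answers to a given set of queries can be.

We answer this question for small $\ee$ in the following setting. The $n$ entries are
independent with arbitrary known distributions on a finite set, the queries are linear
and fixed in advance, and the loss is the mean squared error divided by the variance of
the true answers. A semidefinite program bounds the loss of every $(\ee,\delta)$-private
mechanism from below, up to $8\sqrt{n\delta}$. Conversely, for every $\xi\le 1/2$ a new
$(\ee,0)$-private mechanism attains the bound that belongs to a privacy parameter smaller
by a factor $O(\sqrt{\ln(1/\xi)})$, up to an additive term $\xi+O(\ee\ln(2/\ee))$ in the
square root of the loss. For a second moment measure of privacy the program is
asymptotically exact. No constant depends on the distributions or on the number of
attributes or queries. For $k$ uncorrelated balanced properties of identically
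distributed entries, $k\,(1/\ee^2+1/\lambda)$ entries suffice for loss $\lambda$, up to
constants and logarithms of $1/\lambda$. Differential privacy with small
$\ee,\delta,\lambda$ needs order $k/(\ee^2\lambda)$.
\end{abstract}

\section{Introduction}

A curator who answers queries about personal data has to decide how much to distort the
answers. Differential privacy \cite{DMNS} calibrates the distortion to an adversary who
knows all entries but one. A less informed adversary is also confused by the other
entries, and one would like to pay only for the protection that these do not provide.
This idea underlies privacy without noise \cite{Duan}, noiseless privacy \cite{BBG},
distributional differential privacy \cite{BGKS} and privacy with partial knowledge \cite{DMKB}.

Breutigam and Reischuk \cite{BR1} combine the randomness of the data with mechanisms and
call the resulting notion \emph{statistical privacy}. For a single property query they
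compute the privacy curves of subsampling and of additive noise, and compare them at
equal utility loss. They also observe that for $\delta=0$ the randomness of the data does
not reduce the Laplace noise required. Later they treat general subsampling \cite{BR2} and
several queries on a partitioned database \cite{BR3}. Azize and Basu \cite{AB} determine the
asymptotic leakage of exact, noisy and subsampled means of independent attributes.
These results evaluate given mechanisms. For differential privacy more is known,
since the best error for a set of linear queries is described by its geometry and by
factorization norms \cite{HT,NTZ,ENU}. We are not aware of a counterpart for statistical
privacy. The purpose of this paper is to provide one.

We consider independent entries with arbitrary distributions on a finite set, which the
curator knows. The linear queries are fixed in advance. To each such instance we associate
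a semidefinite program with value $\Lambda(\rho)$. Our main result, Theorem~\ref{thm:main},
states for $\ee\le1$ that the least relative utility loss lies roughly between
$\Lambda(6\ee^2)$ and $\Lambda(c\,\ee^2)$. The lower bound covers all mechanisms with
$\delta\ll 1/n$, and the upper bound is achieved with $\delta=0$. The square root of the
upper bound carries two additive errors. One is $O(\ee\ln(2/\ee))$, and the other decreases
exponentially in $1/c$. Errors of both kinds are unavoidable. If privacy is measured by a
second moment of the privacy loss, the gap between the constants disappears
(Theorem~\ref{thm:exact}).

The difficult part is the mechanism. With many queries the true answers may be far from
normally distributed in total variation, and they may lie on a sparse lattice. Moreover,
$\delta=0$ forbids any exceptional output for each of possibly exponentially many values of
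an entry. Our mechanism reads the entries in a secret random order and keeps a running sum
that is \emph{exactly} Gaussian at all times. Each entry changes the density of this sum
by a factor close to $1$, and thus is hidden by the entries read before it.

Several ingredients have predecessors. Conditional expectation operators have been used
for privacy utility tradeoffs in \cite{Cal}. The case $\ee=\delta=0$, with mutual information
as utility, is studied in \cite{RRG}. Zhai \cite{Zhai} proves a central limit theorem by
restoring a Gaussian law after each summand, and Liu, Sah and Sawhney \cite{LSS} use a walk
with an exactly Gaussian law for discrepancy minimization. Our transport maps are
built by Moser's method \cite{Moser}. Averaging a privacy loss over the position of an entry
occurs in \cite{FMTT}.

Sections~\ref{sec:db} and \ref{sec:priv} contain the setting, the semidefinite program and the
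lower bound. The mechanism is analyzed in Section~\ref{sec:mech}, and the tradeoff is
derived in Section~\ref{sec:trade}. Sections~\ref{sec:samp} and \ref{sec:dp} compare it with
subsampling and with differential privacy, and show why the error terms are needed.
We end with open problems.

\section{Databases and Queries}\label{sec:db}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and
$\|X\|_2=(\E X^2)^{1/2}$.

\begin{definition}[Linear Queries]
A \emph{database} $D=(I_1,\dots,I_n)$ consists of independent entries from a finite set $W$,
where $I_j$ has distribution $\mu_j$. Values $\alpha,\beta$ of the $j$-th entry always range
over the support of $\mu_j$. A \emph{linear query} is a function $F(D)=\sum_j f_j(I_j)$ with
real $f_j$. A \emph{workload} is a list $F_1,\dots,F_k$ of linear queries that are not all
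almost surely constant.
\end{definition}

A property query in the sense of \cite{BR1} is the case $f_j=\mathbf 1_U/n$ for a set $U\subseteq W$.
Since the distributions are public we may subtract expectations, and we assume
$\E f_j(I_j)=0$ for all $j$. These queries form a Euclidean space $\cH$ with inner product
$\ip FG=\E[F(D)\,G(D)]$. The queries $v_{j\alpha}=\mathbf 1[I_j=\alpha]/\mu_j(\alpha)-1$ satisfy
\begin{equation}\label{eq:v}
\ip F{v_{j\alpha}}=f_j(\alpha),\qquad \sum_\alpha\mu_j(\alpha)\,v_{j\alpha}=0,\qquad
F=\sum_{j,\alpha}\mu_j(\alpha)f_j(\alpha)\,v_{j\alpha}.
\end{equation}

\begin{definition}[Relative Utility Loss]
A \emph{mechanism} $M$ is a randomized map from $D$ to an output $Y$ in an arbitrary measurable
space, together with answers $\hat F(Y)$ to the queries. It may depend on the distributions
and the workload. As in \cite{BR1} let $\UL(F,M)=\E(\hat F(Y)-F(D))^2$. The \emph{relative loss}
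of $M$ is
\[ \lambda(M)=\sum_i\UL(F_i,M)\Big/\sum_i|F_i|^2 . \]
\end{definition}

Exact answers have relative loss $0$. Answering with the public expectations has relative loss $1$.

\section{Privacy}\label{sec:priv}

Let $P$ be the law of $Y$, and $P_{j\alpha}$ its law given $I_j=\alpha$.

\begin{definition}[Statistical Privacy \cite{BR1}]
$M$ is \emph{$(\ee,\delta)$-statistically private} if $P_{j\alpha}(A)\le e^\ee P_{j\beta}(A)+\delta$
for all $j,\alpha,\beta$ and all measurable $A$. The infimum of $\lambda(M)$ over these
mechanisms is denoted by $\OPT(\ee,\delta)$.
\end{definition}

By Bayes' rule, the relative change of the adversary's belief in $I_j=\alpha$ is
\[ R_{j\alpha}:=\frac{dP_{j\alpha}}{dP}(Y)-1=\E[v_{j\alpha}\mid Y]. \]

\begin{definition}[Leakage]
The \emph{leakage} of $M$ is $\chi(M)=\max_{j,\alpha,\beta}\E(R_{j\alpha}-R_{j\beta})^2$.
The infimum of $\lambda(M)$ subject to $\chi(M)\le\rho$ is denoted by $\OPT_\chi(\rho)$.
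\end{definition}

For an $(\ee,0)$-private mechanism all $1+R_{j\alpha}$ lie in $[e^{-\ee},e^\ee]$. In this case
$\chi(M)$ equals, up to a factor $e^{\pm3\ee}$, the largest second moment of a privacy loss
random variable $\ln(dP_{j\alpha}/dP_{j\beta})$.

\begin{definition}[Tradeoff Program]
Let $\cT(\rho)$ be the set of symmetric operators $T$ on $\cH$ with $0\preceq T\preceq\Id$ and
\[ \ip{v_{j\alpha}-v_{j\beta}}{T(v_{j\alpha}-v_{j\beta})}\le\rho\qquad\text{for all }j,\alpha,\beta . \]
For a workload $F_1,\dots,F_k$ define
\[ \Lambda(\rho)=\min_{T\in\cT(\rho)}\ \sum_i\ip{F_i}{(\Id-T)F_i}\Big/\sum_i|F_i|^2 . \]
\end{definition}

This is a semidefinite program in dimension less than $n|W|$. One may read $\ip F{TF}$ as the
part of the variance of $F$ that is disclosed. Averaging the constraint over $\beta$ with
(\ref{eq:v}) gives, by convexity,
\begin{equation}\label{eq:norm}
|T^{1/2}v_{j\alpha}|^2\le\rho\qquad\text{for }T\in\cT(\rho).
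\end{equation}

\begin{theorem}\label{thm:lower}
Every mechanism satisfies $\lambda(M)\ge\Lambda(\chi(M))$. If $M$ is $(\ee,\delta)$-statistically
private with $\ee\le1$, then $\lambda(M)\ge\Lambda(6\ee^2)-8\sqrt{n\delta}$.
\end{theorem}

\begin{proof}
The map $UF=\E[F(D)\mid Y]$ is a contraction from $\cH$ to $L^2(P)$ with $Uv_{j\alpha}=R_{j\alpha}$.
Hence $U^*U\in\cT(\chi(M))$. The conditional expectation is the best answer, so
$\UL(F,M)\ge|F|^2-\|UF\|_2^2$. This proves the first claim.

For the second claim let $\bar R_{j\alpha}$ be the point of $[e^{-\ee}-1,e^\ee-1]$ closest to
$R_{j\alpha}$, and let $E_{j\alpha}=R_{j\alpha}-\bar R_{j\alpha}$. Since $P$ is a mixture of the
$P_{j\beta}$, both $(P_{j\alpha}-e^\ee P)_+$ and $(e^{-\ee}P-P_{j\alpha})_+$ have mass at most
$\delta$. Thus $\E|E_{j\alpha}|\le2\delta$. Furthermore
$\sum_\alpha\mu_j(\alpha)|E_{j\alpha}|\le\sum_\alpha\mu_j(\alpha)|R_{j\alpha}|\le2$.
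Define $\bar UF=\sum_{j,\alpha}\mu_j(\alpha)f_j(\alpha)\bar R_{j\alpha}$.
By (\ref{eq:v}) and the Cauchy--Schwarz inequality,
\[ \E(UF-\bar UF)^2\le 2n\sum_{j,\alpha}\mu_j(\alpha)f_j(\alpha)^2\,\E|E_{j\alpha}|\le q^2|F|^2,
\qquad q:=2\sqrt{n\delta}. \]
Moreover $\bar U(v_{j\alpha}-v_{j\beta})=\bar R_{j\alpha}-\bar R_{j\beta}$ is bounded in absolute
value by $e^\ee-e^{-\ee}\le\sqrt6\,\ee$. Therefore $T=\bar U^*\bar U/(1+q)^2$ belongs to $\cT(6\ee^2)$.
For $|F|=1$ we have $\|\bar UF\|_2/(1+q)\ge\|UF\|_2-2q$, hence $\ip F{TF}\ge\|UF\|_2^2-4q$.
Summing over the workload gives $\Lambda(6\ee^2)\le\lambda(M)+4q$. \qed
\end{proof}

\section{Mechanisms}\label{sec:mech}

This section turns any feasible operator $T$ into a mechanism. Let $\gamma$ be the standard
normal density on $\mathbb R^d$. We use the Gaussian Poincar\'e inequality
\cite[Theorem~3.20]{BLM}: if $Z\sim\gamma$ and $g$ is continuously differentiable with
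$\E g(Z)=0$, then $\E g(Z)^2\le\E|\nabla g(Z)|^2$.

\subsection{A Single Entry}\label{sec:single}

Let $u$ be a random vector in $\mathbb R^d$ with finitely many values, $\E u=0$, $|u|\le a$ and
covariance matrix $K$. We want to move a Gaussian point by about $u$ without changing its
law and without revealing $u$. Let $L\ge1$ and $0<La\le c_0$, where $c_0\le1/4$ is a sufficiently
small absolute constant.

Fix once and for all a smooth function $w_0:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and
$0$ outside $[-3,3]$. Put $w(s)=w_0(s/(La))$ and $\psi_x(s)=s\,w(s)-|x|^2w'(s)$. For $|x|\le a$,
\begin{equation}\label{eq:cut}
|w'|\le \frac C{La},\quad |w''|\le \frac C{(La)^2},\quad |\psi_x|\le CLa,\quad |\psi_x'|\le C,\quad \psi_x(0)=0 .
\end{equation}
Let $\E'$ denote expectation over an independent copy $u'$ of $u$. For each value of $u$ define
\begin{align*}
V_u(z)&=w(\ip uz)\,u-\E'\big[w(\ip{u'}z)\,u'\big],\\
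r_u(z)&=\ip z{V_u(z)}-\dv V_u(z)=\psi_u(\ip uz)-\E'\psi_{u'}(\ip{u'}z).
\end{align*}
Both have average $0$ over $u$, and $|r_u|\le CLa\le1/2$ by the choice of $c_0$. Consider
\begin{equation}\label{eq:ode}
\frac{dz_\tau}{d\tau}=\frac{V_u(z_\tau)}{1+\tau\,r_u(z_\tau)},\qquad 0\le\tau\le1 .
\end{equation}
The right side is smooth and bounded with bounded derivatives. So $\Phi_u:z_0\mapsto z_1$ is a
diffeomorphism of $\mathbb R^d$. Let $Z\sim\gamma$ be independent of $u$, and let $Z'=\Phi_u(Z)$.

\begin{lemma}\label{lem:moser}
Given $u$, the vector $Z'$ has density $(1+r_u)\gamma$. Its unconditional density is $\gamma$.
\end{lemma}

\begin{proof}
Let $p_\tau=(1+\tau r_u)\gamma$. The product of $p_\tau$ and the velocity in (\ref{eq:ode}) is
$\gamma V_u$, and $\partial_\tau p_\tau+\dv(\gamma V_u)=0$ by the definition of $r_u$. By Liouville's
formula $p_\tau(z_\tau)\det(\partial z_\tau/\partial z_0)$ does not depend on $\tau$.
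Hence $\Phi_u$ transports $p_0$ to $p_1$. Now average over $u$. \qed
\end{proof}

The forward and the backward \emph{drift} of this step are
\begin{align*}
b^+(z)&=\E[Z'-Z\mid Z=z]=\E_u\big[\Phi_u(z)-z\big],\\
b^-(z)&=\E[Z-Z'\mid Z'=z]=\E_u\big[(1+r_u(z))\,(\Phi_u^{-1}(z)-z)\big].
\end{align*}
The next lemma shows that both are close to $-Kz/2$. It is essential that its bounds do not
involve $d$.

\begin{lemma}\label{lem:step}
Let $\eta_a=a+e^{-L^2/4}$ and $\theta\in\mathbb R^d$.
\begin{enumerate}
\item[(a)] $\|\ip\theta{Z'-Z-u}\|_2\le C\eta_a\sqrt{\theta^\top K\theta}$.
\item[(b)] $\|r_u(Z)-\ip uZ\|_2\le Ca\,e^{-L^2/4}$ for every fixed value of $u$.
\item[(c)] Consider finitely many such random vectors with the same $a$ and $L$. Let $b_j^\pm$ be
their drifts and $K_*$ the sum of their covariance matrices. Then for either sign
\[ \Big\|\Big\langle\theta,\ \sum_j b_j^\pm(Z)+\tfrac12K_*Z\Big\rangle\Big\|_2
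\le C\eta_a\sqrt{\|K_*\|\ \theta^\top K_*\theta}\,. \]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a value $u$ and a point $z$, and drop the index $u$ from $V,r,\Phi$. Let $m$ be the sum of the
point mass at $u$ and the law of $u'$, a measure of total mass $2$.
Let $O=\{x:|\ip xz|>La\}$ and
\begin{gather*}
|\theta|_m^2=\int\ip\theta x^2\,dm(x),\qquad |\theta|_O^2=\int_O\ip\theta x^2\,dm(x),\\
\omega(\theta)=|\theta|_O+\big(a+|z|_m+\sqrt{m(O)}\,\big)\,|\theta|_m .
\end{gather*}
For $z=Z$, each $x$ in the support of $m$ lies in $O$ with probability at most $2e^{-L^2/2}$, and
$\E_Z|Z|_m^2\le2a^2$. Also $\E_u|\theta|_m^2=2\,\theta^\top K\theta$. Therefore
\begin{equation}\label{eq:omega}
\E_{u,Z}\,\omega(\theta)^2\le C\eta_a^2\ \theta^\top K\theta .
\end{equation}
Call a vector $e$ \emph{small} if $|\ip\theta e|\le C\omega(\theta)$ for all $\theta$. Call a matrix $E$
\emph{small} if $|\theta^\top E\zeta|\le C\omega(\theta)|\zeta|_m$ for all $\theta,\zeta$.

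\smallskip\noindent\emph{Estimates along a trajectory.}
Solve (\ref{eq:ode}) either forwards from $z_0=z$ or backwards from $z_1=z$. The speed is at most $4a$.
So every point $y$ of the trajectory satisfies $|\ip x{y-z}|\le4a^2\le La$ on the support of $m$.
If $x\notin O$, then $w=\psi_x'=1$ and $w'=0$ at $\ip xy$.
Now $\E'u'=0$, (\ref{eq:cut}) and the Cauchy--Schwarz inequality give
\begin{align}
|\ip\theta{V(y)-u}|&\le C\,|\theta|_O, \label{e1}\\
|\ip{\nabla r(y)-u}\zeta|&\le C\sqrt{m(O)}\ |\zeta|_m, \label{e2}\\
|r(y)|&\le C\min\{La,\ a+|z|_m\}, \label{e3}\\
|\theta^\top\nabla V(y)\,\zeta|&\le C\,|\theta|_O\,|\zeta|_m/(La), \label{e4}\\
|\theta^\top(\nabla V(y)-\nabla V(z))\,\zeta|&\le C\,|\theta|_O\,|\zeta|_m . \label{e5}
\end{align}
Here $\nabla V(y)=w'(\ip uy)\,uu^\top-\E'[w'(\ip{u'}y)\,u'u'^\top]$ is the Jacobian, and
(\ref{e5}) uses $4a^2|w''|\le C$.

By (\ref{e1}) and (\ref{e3}) the velocity differs from $u$ by a small vector. Hence
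\begin{equation}\label{eq:disp}
\Phi^{\pm1}(z)-z=\pm u+\text{small}.
\end{equation}
Together with (\ref{eq:omega}) this proves (a). The function in (b) has mean $0$ by
Lemma~\ref{lem:moser}. By (\ref{e2}) its gradient has length at most $Ca\sqrt{m(O)}$.
So (b) follows from the Poincar\'e inequality.

\smallskip\noindent\emph{The Jacobian of the flow.}
At the point $z_\tau$ the velocity has the Jacobian
\[ A_\tau=\frac{\nabla V}{1+\tau r}-\frac{\tau\,V\,(\nabla r)^\top}{(1+\tau r)^2}. \]
The first term equals $\nabla V(z)$ plus a small matrix by (\ref{e3})--(\ref{e5}). For the second term
write $V(\nabla r)^\top-uu^\top=(V-u)(\nabla r)^\top+u(\nabla r-u)^\top$ and apply
(\ref{e1})--(\ref{e3}). This gives $A_\tau=\nabla V(z)-\tau uu^\top+\text{small}$.
The same estimates show
\begin{equation}\label{eq:A}
|\theta^\top A_\tau\zeta|\le C\,\big(|\theta|_O/(La)+|\theta|_m\big)\,|\zeta|_m .
\end{equation}
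Take for $\theta$ a vector $x$ in the support of $m$. Since $|x|_m\le\sqrt2\,a^2$, we obtain
$|A_\tau\zeta|_m\le Ca|\zeta|_m$. The matrix $Q_\tau=\partial z_\tau/\partial z$ solves
$dQ_\tau/d\tau=A_\tau Q_\tau$ and equals $\Id$ at the starting time. Gr\"onwall's inequality yields
$|(Q_\tau-\Id)\zeta|_m\le Ca|\zeta|_m$. Thus $A_\tau(Q_\tau-\Id)$ is small by (\ref{eq:A}), and
\begin{equation}\label{eq:jac}
\nabla\Phi^{\pm1}(z)-\Id=\pm\int_0^1A_\tau Q_\tau\,d\tau
=\pm\big(\nabla V(z)-\tfrac12uu^\top\big)+\text{small}.
\end{equation}
This integral also obeys the bound (\ref{eq:A}).

For the backward drift we need the Jacobian of $(1+r(z))(\Phi^{-1}(z)-z)$, which is
\[ (\nabla\Phi^{-1}-\Id)+r\,(\nabla\Phi^{-1}-\Id)+(\Phi^{-1}(z)-z)\,(\nabla r)^\top . \]
The second summand is small by (\ref{e3}) and (\ref{eq:A}). The third equals $-uu^\top$ plus a small
matrix by (\ref{e2}) and (\ref{eq:disp}). With (\ref{eq:jac}), the total is
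$-\nabla V(z)-\frac12uu^\top$ plus a small matrix.

\smallskip\noindent\emph{Averaging.}
The term $\nabla V_u(z)$ has average $0$ over $u$. So for either sign
\[ |\theta^\top(\nabla b^\pm(z)+\tfrac12K)\,\zeta|\le C\,\E_u\big[\omega(\theta)\,|\zeta|_m\big]
\le C\sqrt{\E_u\,\omega(\theta)^2}\ \sqrt{\zeta^\top K\zeta}. \]
Sum this over the family in (c), and let $\omega_j$ belong to its $j$-th member. By the
Cauchy--Schwarz inequality, the gradient of the function in (c) has squared length at most
$C\|K_*\|\sum_j\E_u\,\omega_j(\theta)^2$. The function has mean $0$ because $\E Z=\E Z'=0$.
The Poincar\'e inequality and (\ref{eq:omega}) prove (c). \qed
\end{proof}

\subsection{The Whole Database}

Let $T\in\cT(\rho)$, $L\ge1$ and $0<L\sqrt\rho\le c_0$. Identify $\cH$ with $\mathbb R^d$ and put
$\phi_j(\alpha)=T^{1/2}v_{j\alpha}$. By (\ref{eq:v}) and (\ref{eq:norm}) the independent vectors
$\phi_j(I_j)$ are centered and have length at most $\sqrt\rho$. Their sum $S$ satisfies
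$\ip FS=(T^{1/2}F)(D)$, so its covariance is $T$. Appending constant entries changes neither
$\cH$ nor $S$, hence we may assume $n\ge1/\rho$. Define
\[ s_t=\frac{L^2\rho}{c_0^2}+\frac tn,\qquad a_t=\sqrt{\frac\rho{s_t}},\qquad
h_t=\frac1{n s_t},\qquad B_t=(\Id+h_tT)^{1/2}. \]
Then $La_t\le c_0$, $h_t\le a_t^2$ and $(t+1)/n\le s_t\le2$ for $0\le t\le n$.

\begin{definition}[Flow Mechanism]
The mechanism $\FLOW(T,\rho,L)$ draws $Y_0\sim N(0,s_0\Id)$ and a uniformly random order
$\sigma(0),\dots,\sigma(n-1)$ of the entries. For $t=0,\dots,n-1$ and $j=\sigma(t)$ it computes
\[ Z_t=\frac{Y_t}{\sqrt{s_t}},\qquad u_t=\frac{\phi_j(I_j)}{\sqrt{s_t}},\qquad
Z_t'=\Phi_{u_t}(Z_t),\qquad Y_{t+1}=\sqrt{s_t}\,B_tZ_t'+N_t . \]
Here $\Phi$ is the map of Section~\ref{sec:single} for the law of $\phi_j(I_j)/\sqrt{s_t}$ and the
parameters $a_t,L$, and $N_t\sim N(0,(\Id-T)/n)$ is fresh noise. Only $Y=Y_n$ is released.
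A query $F\in\cH$ is answered by $\hat F(Y)=\ip{T^{1/2}F}Y$.
\end{definition}

We write $b^\pm_{t,j}$ for the drifts of step $t$ when $\sigma(t)=j$, and $r_{t,j,\alpha}$ for the
function $r_u$ when in addition $I_j=\alpha$. Let
\[ \eta_t=a_t+e^{-L^2/4},\qquad \eta=e^{-L^2/4}+\sqrt\rho\,\big(L+\ln(2/\rho)\big). \]
All sums over $t$ range from $0$ to $n-1$. Comparison with integrals gives
$\frac1n\sum_t1/s_t\le C\ln(2/\rho)$ and
\begin{equation}\label{eq:sums}
\frac1n\sum_t\frac1{\sqrt{s_t}}\le2,\qquad \frac1n\sum_t\frac{\eta_t}{\sqrt{s_t}}\le C\eta,\qquad
\frac1n\sum_t\eta_t^2\le C\eta^2 .
\end{equation}
By Taylor's formula,
\begin{equation}\label{eq:B}
\|B_t-\Id-\tfrac12h_tT\|\le h_t^2,\qquad \|\Id-B_t^{-1}-\tfrac12h_tT\|\le h_t^2 .
\end{equation}

\begin{lemma}\label{lem:priv}
Each of $Z_t$, $Z_t'$ and $Y/\sqrt{s_n}$ is standard normal and independent of $\sigma$. Moreover
\begin{equation}\label{eq:post}
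R_{j\alpha}=\frac1n\sum_t\E\big[r_{t,j,\alpha}(Z_t')\ \big|\ Y,\ \sigma(t)=j\big],
\end{equation}
and the mechanism is $(CL\sqrt\rho,0)$-statistically private.
\end{lemma}

\begin{proof}
Fix $\sigma$. Each step uses a fresh entry, so $Z_0,Z_0',Z_1,Z_1',\dots,Y$ is a Markov chain.
If $Z_t$ is standard normal, then so is $Z_t'$ by Lemma~\ref{lem:moser}. Then $Y_{t+1}$ is centered
normal with covariance $s_tB_t^2+(\Id-T)/n=s_{t+1}\Id$. The first claim follows by induction.

Let $j=\sigma(t)$. Conditioning on $I_j=\alpha$ multiplies the density of $Z_t'$ by $1+r_{t,j,\alpha}$
and does not affect the later transitions. Hence it multiplies the density of $Y$ by
$1+\E[r_{t,j,\alpha}(Z_t')\mid Y,\sigma]$. The unconditional law of $Y$ is the same for all $\sigma$,
so averaging over $\sigma$ gives (\ref{eq:post}). Since $|r_{t,j,\alpha}|\le\min\{1/2,CLa_t\}$,
the first bound in (\ref{eq:sums}) shows $|R_{j\alpha}|\le x:=\min\{1/2,CL\sqrt\rho\}$.
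Finally $(1+x)/(1-x)\le e^{3x}$. \qed
\end{proof}

\subsection{Utility Loss}

The matrix $B_t$ is chosen to cancel the drift of step $t$ on average over the entries.
We need this cancellation also for random subsets of the entries.

\begin{lemma}\label{lem:avg}
Let $\mathcal J$ be the set of all indices, or of all but one. Let $\mathcal R$ be a uniformly random
subset of $\mathcal J$ of size $\ell\ge1$, independent of $Z\sim\gamma$. For $|\theta|\le1$ and either sign,
\[ \Big\|\Big\langle\theta,\ \frac1\ell\sum_{j\in\mathcal R}b^\pm_{t,j}(Z)+\tfrac12h_tTZ\Big\rangle\Big\|_2
\le C\Big(h_t\eta_t+a_t\sqrt{h_t/\ell}\Big). \]
\end{lemma}

\begin{proof}
Let $K_j$ be the covariance of $\phi_j(I_j)/\sqrt{s_t}$. Then $\|K_j\|\le a_t^2$ and
$\sum_jK_j=T/s_t$. Lemma~\ref{lem:step}(c) for a single vector gives
$\E\ip\theta{b^\pm_{t,j}(Z)}^2\le Ca_t^2\,\theta^\top K_j\theta$. The average of this bound over
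$\mathcal J$ is at most $Ca_t^2h_t$. The mean of $\ell$ draws without replacement has variance at
most $1/\ell$ times the mean square of the population. So replacing the average over $\mathcal R$ by
the average over $\mathcal J$ costs at most $Ca_t\sqrt{h_t/\ell}$.

Now apply Lemma~\ref{lem:step}(c) to $\mathcal J$, where $\|K_*\|\le1/s_t$. In direction $\theta$, the average
drift is within $Ch_t\eta_t$ of $-K_*Z/(2|\mathcal J|)$. It remains to note that
$\|K_*/|\mathcal J|-h_tT\|\le C(\rho+1/n)h_t\le Ca_th_t$. \qed
\end{proof}

\begin{lemma}\label{lem:util}
Let $N=\sum_tN_t$. Then $\|\ip\theta{Y-S-N}\|_2\le C\eta$ for $|\theta|\le1$.
\end{lemma}

\begin{proof}
By telescoping, $Y-S-N=Y_0+\sum_t\sqrt{s_t}\,(X_t+X_t')$ with
\begin{align*}
X_t&=Z_t'-Z_t-u_t+\tfrac12h_tTZ_t,\\
X_t'&=(B_t-\Id)(Z_t'-Z_t)+(B_t-\Id-\tfrac12h_tT)Z_t .
\end{align*}
The term $Y_0$ contributes at most $\sqrt{s_0}\le C\eta$. Since $\sigma(t)$ is uniform, $u_t$ has covariance
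$h_tT$. Lemma~\ref{lem:step}(a) and (\ref{eq:B}) therefore give
\[ \|\ip\theta{X_t}\|_2\le C\eta_t\sqrt{h_t},\qquad \|\ip\theta{X_t'}\|_2\le Ch_t^{3/2}\le Ch_t\eta_t . \]
By the triangle inequality and (\ref{eq:sums}), the terms $X_t'$ contribute at most $C\eta$.

Let $\bar X_t$ be the expectation of $X_t$ given everything that has been used before step $t$.
The martingale differences $X_t-\bar X_t$ are orthogonal. Their contribution is at most
$C(\sum_ts_th_t\eta_t^2)^{1/2}\le C\eta$.

Finally, $\bar X_t$ is the vector of Lemma~\ref{lem:avg} with the sign $+$ and $Z=Z_t$, where $\mathcal R$
is the set of the $n-t$ unread indices. This set is independent of $Z_t$ by Lemma~\ref{lem:priv}.
So the terms $\bar X_t$ contribute at most
\[ \frac Cn\sum_t\frac{\eta_t}{\sqrt{s_t}}+C\sum_t\frac{\sqrt\rho}{\sqrt{(t+1)(n-t)}}\ \le\ C\eta .
\tag*{\qed} \]
\end{proof}

\subsection{Leakage}

Lemma~\ref{lem:priv} ignores that an entry is also hidden by the entries read after it. To obtain the
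exact leakage we follow the chain backwards.

\begin{lemma}\label{lem:leak}
For all $j$ and $\alpha$, $\ \|R_{j\alpha}-\ip{\phi_j(\alpha)}Y/s_n\|_2\le C\eta\sqrt\rho$.
\end{lemma}

\begin{proof}
Write $\E_t=\E[\,\cdot\mid Y,\sigma(t)=j]$ and $\theta=\phi_j(\alpha)/\sqrt\rho$. In (\ref{eq:post}) replace
$r_{t,j,\alpha}(Z_t')$ by $\sqrt\rho\,\ip\theta{Z_t'}/\sqrt{s_t}$. By Lemma~\ref{lem:step}(b) and
(\ref{eq:sums}) this costs at most $C\sqrt\rho\,e^{-L^2/4}$. It remains to show that
\[ \frac1n\sum_t\|\ip\theta{\Delta_t}\|_2\le C\eta,\qquad\text{where }\
\Delta_t=\E_t\frac{Z_t'}{\sqrt{s_t}}-\frac Y{s_n}. \]
Given $\sigma$, the pair $(Z_i',Y_{i+1})$ is jointly normal, and
$\E[Z_i'\mid Y_{i+1},\sigma]=\sqrt{s_i}\,B_iY_{i+1}/s_{i+1}$. With the Markov property and the
definition of $b^-$ we get
\[ \E_t\frac{Y_{i+1}}{s_{i+1}}=\E_t\frac{B_i^{-1}Z_i'}{\sqrt{s_i}},\qquad
\E_t\frac{Y_i}{s_i}=\E_t\frac{Z_i'+b^-_{i,\sigma(i)}(Z_i')}{\sqrt{s_i}} . \]
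Telescoping gives
\[ \Delta_t=\E_t\frac{(\Id-B_t^{-1})Z_t'}{\sqrt{s_t}}
+\sum_{t<i<n}\E_t\frac{b^-_{i,\sigma(i)}(Z_i')+(\Id-B_i^{-1})Z_i'}{\sqrt{s_i}} . \]
In direction $\theta$ the first term has norm at most $h_t/\sqrt{s_t}\le\eta_t/\sqrt{s_t}$.

Consider the term with index $i$. The law of $(Z_i',Y)$ given $\sigma$ depends only on
$\sigma(i+1),\dots,\sigma(n-1)$. Conditioned on these values, on $(Z_i',Y)$ and on $\sigma(t)=j$,
the index $\sigma(i)$ is thus uniform on $\mathcal R=\{\sigma(0),\dots,\sigma(i)\}\setminus\{j\}$.
Given $\sigma(t)=j$, this is a uniformly random set of $i$ indices different from $j$, independent of
$Z_i'$. By Jensen's inequality, Lemma~\ref{lem:avg} and (\ref{eq:B}), the term has norm at most
$C(h_i\eta_i+a_i\sqrt{h_i/i})/\sqrt{s_i}$ in direction $\theta$.

This term occurs for $i$ values of $t$, and $ih_i\le1$. So its contribution to the average over $t$ is at
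most $C\eta_i/(n\sqrt{s_i})$. Now (\ref{eq:sums}) completes the proof. \qed
\end{proof}

The three properties of the mechanism can now be stated together.

\begin{theorem}\label{thm:flow}
Let $T\in\cT(\rho)$, $L\ge1$, $0<L\sqrt\rho\le c_0$ and $\eta=e^{-L^2/4}+\sqrt\rho\,(L+\ln(2/\rho))$.
Then $M=\FLOW(T,\rho,L)$ is $(CL\sqrt\rho,0)$-statistically private, and
\begin{align*}
\sqrt{\UL(F,M)}&\le\sqrt{\ip F{(\Id-T)F}}+C\eta\,|F|\qquad\text{for every }F\in\cH,\\
\sqrt{\chi(M)}&\le\max_{j,\alpha,\beta}|T^{1/2}(v_{j\alpha}-v_{j\beta})|+C\eta\sqrt\rho .
\end{align*}
\end{theorem}

\begin{proof}
Privacy is Lemma~\ref{lem:priv}. The leakage bound follows from Lemma~\ref{lem:leak}, since $Y/s_n$ has
covariance $\Id/s_n\preceq\Id$. By Lemma~\ref{lem:util}, $\hat F(Y)$ is within $C\eta|F|$ in $L^2$ of
$(TF)(D)+\ip{T^{1/2}F}N$. The noise $N\sim N(0,\Id-T)$ is independent of $D$. So the latter
answer has mean squared error
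\[ |(\Id-T)F|^2+\ip F{T(\Id-T)F}=\ip F{(\Id-T)F}. \tag*{\qed} \]
\end{proof}

\section{Privacy versus Utility}\label{sec:trade}

We now combine the two bounds. The constants $C$ and $c$ do not depend on $n$, on $W$, on the
distributions or on the workload.

\begin{theorem}\label{thm:main}
Consider independent entries on a finite set and any workload of linear queries.
For $0<\ee\le1$, $\delta\ge0$ and $0<\xi\le1/2$,
\[ \Lambda(6\ee^2)-8\sqrt{n\delta}\ \le\ \OPT(\ee,\delta)\ \le\ \OPT(\ee,0) \]
and
\[ \sqrt{\OPT(\ee,0)}\ \le\ \sqrt{\Lambda\Big(\frac{c\,\ee^2}{\ln(1/\xi)}\Big)}+\xi+C\,\ee\ln\frac2\ee . \]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For an optimal $T\in\cT(\rho)$, Theorem~\ref{thm:flow} and
Minkowski's inequality give
\begin{equation}\label{eq:up}
\sqrt{\lambda(M)}\le\sqrt{\Lambda(\rho)}+Ce^{-L^2/4}+C\sqrt\rho\,\big(L+\ln(2/\rho)\big).
\end{equation}
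Choose $L^2$ as a multiple of $\ln(1/\xi)$ that makes the second term at most $\xi$.
Put $\rho=c\,\ee^2/\ln(1/\xi)$ with $c$ so small that $L\sqrt\rho\le c_0\ee$ and the mechanism is
$(\ee,0)$-private. The last term is then at most $C\ee\ln(2/\ee)$. \qed
\end{proof}

Up to these errors, a parameter $\delta\ll1/n$ does not help. In particular, the factor
$\sqrt{\ln(1/\delta)}$ known from Gaussian noise does not appear. For the leakage, the same argument
of $\Lambda$ occurs on both sides.

\begin{theorem}\label{thm:exact}
For independent entries on a finite set, any workload of linear queries and $0<\rho\le1$,
\[ \Lambda(\rho)\ \le\ \OPT_\chi(\rho)\ \le\ \Lambda(\rho)+C\sqrt\rho\,\ln(2/\rho). \]
The upper bound is achieved by a $(C\sqrt{\rho\ln(2/\rho)},0)$-statistically private mechanism.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $\rho$ exceeds a small absolute constant, answering with
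the expectations proves the upper bound. Otherwise let $L^2=2\ln(2/\rho)$, so that
$\eta\le C\sqrt\rho\ln(2/\rho)$ is small. Let $T\in\cT(\rho)$ be optimal, and let $C_1$ be the constant in
the leakage bound of Theorem~\ref{thm:flow}. The mechanism $\FLOW((1-C_1\eta)^2T,\rho,L)$ has leakage
at most $\rho$. Its relative loss is at most
$(\sqrt{\Lambda(\rho)+2C_1\eta}+C\eta)^2\le\Lambda(\rho)+C\eta$. \qed
\end{proof}

Now suppose that all entries have the same distribution $\nu$, and that $F_i(D)=\frac1n\sum_jg_i(I_j)$.
Let $\Lambda_1$ be the value of the program for a single entry and the workload $g_1,\dots,g_k$, and let
$v_\alpha$ be the corresponding vectors. Then
\begin{equation}\label{eq:iid}
\Lambda(\rho)=\Lambda_1(n\rho).
\end{equation}
Indeed, $\iota g=n^{-1/2}\sum_jg(I_j)$ is an isometry with $\iota v_\alpha=n^{-1/2}\sum_jv_{j\alpha}$ and
$\iota^*v_{j\alpha}=n^{-1/2}v_\alpha$. If $T_1$ is feasible for one entry with parameter $n\rho$, then
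$\iota T_1\iota^*\in\cT(\rho)$. If $T\in\cT(\rho)$, then $\iota^*T\iota$ is feasible with parameter $n\rho$
by the triangle inequality. Both maps preserve the objective. Thus the required size of the database
is governed by the quantity
\[ \kappa(\lambda)=\min\{\kappa\ge0:\Lambda_1(\kappa)\le\lambda\}, \]
which does not depend on $n$.

\begin{corollary}\label{cor:size}
For identically distributed entries, such queries and $0<\ee,\lambda\le1$, relative loss at most $\lambda$ is
achievable with $(\ee,0)$-statistical privacy if
\[ n\ \ge\ C\,\kappa(\lambda/2)\,\Big(\frac{\ln(2/\lambda)}{\ee^2}+\frac{\ln^2(2/\lambda)}\lambda\Big). \]
With $(\ee,\delta)$-statistical privacy and $\delta\le\lambda^2/(64n)$ it requires $n\ge\kappa(2\lambda)/(6\ee^2)$.
\end{corollary}

\begin{proof}
Use (\ref{eq:up}) with $\rho=\kappa(\lambda/2)/n$ and $L^2$ a large multiple of $\ln(2/\lambda)$.
For large $C$, the first summand in the condition on $n$ ensures $L\sqrt\rho\le c_0$ and privacy.
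The second makes the last term of (\ref{eq:up}) at most $\sqrt\lambda/8$.
Necessity follows from Theorem~\ref{thm:lower} and (\ref{eq:iid}). \qed
\end{proof}

For $\lambda\ge\ee^2\ln(2/\lambda)$ the two bounds differ only by a factor $O(\ln(2/\lambda))$ and in the
argument of $\kappa$.

\section{Subsampling versus Arbitrary Mechanisms}\label{sec:samp}

Consider a single property $U$ with $\pi_j=\mu_j(U)$. Let $F$ be the centered count and
$\varsigma^2=\sum_j\pi_j(1-\pi_j)$ its variance. We have
\begin{equation}\label{eq:count}
F=\sum_j\ \sum_{\alpha\in U,\ \beta\notin U}\mu_j(\alpha)\,\mu_j(\beta)\,(v_{j\alpha}-v_{j\beta}).
\end{equation}
Hence $|T^{1/2}F|\le\varsigma^2\sqrt\rho$ for all $T\in\cT(\rho)$. On the other hand,
$\min\{1,\rho\varsigma^2\}$ times the projection onto $F$ is feasible. Therefore
$\Lambda(\rho)=\max\{0,1-\rho\varsigma^2\}$.

Let all $\pi_j$ equal $\pi$, and release the number $Y$ of positive entries in a secret sample of size
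$m$, drawn without replacement. An entry is then positive with posterior probability
$\pi+(Y-m\pi)/n$. So $R_{j\alpha}-R_{j\beta}=(Y-m\pi)/\varsigma^2$ for $\alpha\in U$, $\beta\notin U$.
The leakage is $m/(n\varsigma^2)$, and the answer $Y-m\pi$ has relative loss $1-m/n$.
By Theorem~\ref{thm:lower}, no mechanism with this leakage has a smaller loss.

Additive noise with the same utility loss as the sample mean also has relative loss $1-m/n$ once its
centered answer is multiplied by $m/n$. So its leakage cannot be smaller. This agrees with the
computations of \cite{BR1}, in which Gaussian noise ties with subsampling and Laplace noise is worse.

The same example shows that the logarithms $\ln(1/\xi)$ and $\ln(2/\lambda)$ next to $\ee^2$ in
Theorem~\ref{thm:main} and Corollary~\ref{cor:size} are needed for $\delta=0$.

\begin{lemma}\label{lem:log}
Consider one property of fixed probability $0<\pi<1$. Let $\ee\to0$ and $n\to\infty$ with
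$\ee\varsigma\to x$. Then $\liminf\OPT(\ee,0)\ge\E(|Z|-x)_+^2$ for a standard normal $Z$.
\end{lemma}

\begin{proof}
For fixed $j$ the numbers $1+R_{j\alpha}$ have average $1$ and ratios at most $e^\ee$. Thus
$|R_{j\alpha}-R_{j\beta}|\le e^\ee-1$. By (\ref{eq:count}) the best answer satisfies
$|\E[F\mid Y]|\le\varsigma^2(e^\ee-1)$. Its relative loss is at least
$\E(|F(D)|/\varsigma-\varsigma(e^\ee-1))_+^2$. Apply the central limit theorem and Fatou's lemma. \qed
\end{proof}

Here $\kappa(0)=1/(\pi(1-\pi))$, and the bound is at least $e^{-Cx^2}$ for $x\ge1$. So in this limit
a small loss $\lambda$ requires $n\ge c\,\kappa(0)\ln(1/\lambda)/\ee^2$.

\section{Differential versus Statistical Privacy for Many Queries}\label{sec:dp}

Let the entries be identically distributed, and encode $k$ properties by functions
$g_1,\dots,g_k$ with values $\pm1$. This rescaling does not change the relative loss. We call the
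properties \emph{uncorrelated and balanced} if the $g_i$ are centered and orthonormal.
They need not be independent.

The projection onto their span shows $\kappa(0)\le4k$. Conversely, let $g_1,\dots,g_k$ be any centered
orthonormal functions that vanish outside a set $A$ of probability $p$, and let $T$ be feasible for one
entry with parameter $\kappa$. By (\ref{eq:v}), Bessel's inequality and (\ref{eq:norm}),
$\sum_i|T^{1/2}g_i|^2\le\sum_{\alpha\in A}\nu(\alpha)|T^{1/2}v_\alpha|^2\le p\kappa$. Therefore
\begin{equation}\label{eq:bessel}
\Lambda_1(\kappa)\ge1-p\,\kappa/k .
\end{equation}
For uncorrelated balanced properties this gives $(1-\lambda)k\le\kappa(\lambda)\le4k$.
By Corollary~\ref{cor:size}, order $k/\ee^2+k/\lambda$ entries suffice, up to logarithms of $1/\lambda$.
Under differential privacy the two costs multiply, even for a mechanism tailored to $\nu$.
The proof is a variant of the tracing argument of \cite{DSSUV}.

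\begin{lemma}\label{lem:dp}
Let $0<\ee\le1/16$, $\delta\le\ee^2/k$ and $0<\lambda\le1/4$. An $(\ee,\delta)$-differentially private
mechanism for $k$ uncorrelated balanced properties with relative loss at most $\lambda$ needs
$n\ge k/(256\,\ee^2\lambda)$.
\end{lemma}

\begin{proof}
Let $X_j=(g_i(I_j))_{i\le k}$ and $S=\sum_jX_j$, and let $Y$ be the answer to $S$.
For $G_j=\ip{Y-S+X_j}{X_j}$ we have
\[ \sum_j\E G_j=nk+\E\ip{Y-S}S\ge nk(1-\sqrt\lambda)\ge nk/2 . \]
Define $G_j'$ in the same way, with $Y$ replaced by the answer $Y'$ on a database in which $I_j$ has been
resampled. The vector $Y'-S+X_j$ is independent of $X_j$ and has the law of $Y-S+X_j$.
With $b=\sqrt k\,(\sqrt{\lambda n}+1)$ this gives $\E G_j'=0$, $\|G_j'\|_2\le b$ and $\|G_j\|_2\le\sqrt k\,b$.
The laws $Q,Q'$ of $G_j,G_j'$ satisfy
\[ |Q-Q'|\le(e^\ee-1)Q'+(Q-e^\ee Q')_++(e^{-\ee}Q'-Q)_+ . \]
By differential privacy the last two measures have mass at most $\delta$. They are dominated by $Q$
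and $Q'$, respectively. The Cauchy--Schwarz inequality yields
$\E G_j\le2\ee b+2\sqrt{k\delta}\,b\le4\ee b$. Thus
$\sqrt{\lambda n}\ge\sqrt k/(8\ee)-1\ge\sqrt k/(16\ee)$. \qed
\end{proof}

Finally, the summand $k/\lambda$ cannot be removed in general. Very accurate answers can reveal
arithmetic information that the covariance does not show.

\begin{lemma}\label{lem:floor}
Let $k\ge10^4$ be a power of $2$ and $n\ge k$. There is a distribution $\nu$ with $k$ uncorrelated
balanced properties such that $\OPT(1,10^{-4}/n)\ge10^{-6}\,k/n$.
\end{lemma}

\begin{proof}
Let $H$ be a Hadamard matrix of order $k$, $b=10^{-4}$ and $p=bk/n$. An entry consists of a mark and a
vector $X\in\{\pm1\}^k$, whose coordinates are the properties. With probability $1-p$ the entry is
unmarked, and $X$ is a uniformly random row of $H$ with a random sign. Otherwise it is marked and $X$
is uniform. In both cases $\E X=0$ and $\E XX^\top=\Id$.

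Let $G_i$ be the sum of $(HX_j)_i/k$ over the marked entries. These linear queries are centered and
orthogonal, with $\E G_i^2=b$ and $\E G_i^4\le3b^2+3b/k\le6b^2$. By (\ref{eq:iid}),
(\ref{eq:bessel}) and Theorem~\ref{thm:lower}, any answers to $G_1,\dots,G_k$ with the stated privacy have
relative loss at least $1-6b-0.08\ge1/2$.

Suppose $Y$ is a private answer to $S=\sum_jX_j$ with relative loss $\lambda$. The vector $e=H(Y-S)/k$
satisfies $\E|e|^2=\lambda n$. For an unmarked entry $HX/k$ is an integer vector, so
$(HY)_i/k\equiv G_i+e_i$ modulo $1$. Let $\hat G_i\in[-1/2,1/2)$ be this residue. Then
$|\hat G_i-G_i|$ equals $|e_i|$ if $|G_i|,|e_i|<1/4$. It is at most $3|e_i|$ if $|G_i|<1/4\le|e_i|$, and
at most $12G_i^2$ if $|G_i|\ge1/4$. Consequently
\[ kb/2\ \le\ \sum_i\E(\hat G_i-G_i)^2\ \le\ 9\lambda n+864\,kb^2 , \]
which implies the claim. \qed
\end{proof}

In this example $\Lambda(\rho)=0$ for $\rho=4k/n$, while the loss is at least $c\rho$. So the last term of
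(\ref{eq:up}) cannot be improved by more than its logarithmic factor and the factor $L$.

\section{Conclusion}

For independent entries and linear queries, one semidefinite program describes how much accuracy
statistical privacy permits, as long as $\delta\ll1/n$ and the relative loss is somewhat larger than
$\ee^2$. The mechanism that approaches this bound has $\delta=0$, and its guarantees do not depend on the
number of attributes or queries.

We have not characterized smaller losses. Lemma~\ref{lem:floor} shows that they depend on more than the
program, and it would be interesting to identify the arithmetic quantity involved. We also do not know
whether the factor $\ln^2(2/\lambda)$ in Corollary~\ref{cor:size} is needed.

The mechanism uses the distributions exactly and assumes exact solutions of (\ref{eq:ode}).
Its constants have not been optimized. A version that tolerates an approximately known distribution
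and finite precision would be needed in practice. Adaptively chosen workloads and dependent entries
remain to be investigated.

\end{document}
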